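# Label Propagation Is Near-Optimal for Every Attractive Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The label propagation algorithm (LPA) is a tractable substitute for inference in a ferromagnetic Markov random field. We show that this substitution costs only a constant factor in the amount of supervision. Let the labels follow a ferromagnetic Ising model with any graph, couplings, fields and hidden nodes. Suppose that some procedure, efficient or not, reaches error $\varepsilon$ using $R$ bits of information about the labels. Then LPA, on a graph chosen before any label is seen, reaches error $\varepsilon+\delta$ from weak labels worth $K(\delta)R$ labeled points, where $K$ depends on $\delta$ alone. A second graph, built in polynomial time from pairwise statistics, gives error $O(\varepsilon)$ from weak labels worth $O((R/\varepsilon)\log(1/\varepsilon))$ points. This is optimal up to the logarithm. Both results come from a new information inequality for the Ising model.

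## 1 Introduction

Graph-based semi-supervised learning starts from the belief that related points tend to share a label. The standard probabilistic form of this belief is the ferromagnetic Ising model. Its posterior marginals are difficult to compute, so Zhu et al. (2003) replaced the binary labels by a Gaussian field, whose mean is the output of LPA. Pukdee et al. (2023) added the votes of weak labelers to this method and bounded its error through the geometry of the graph.

Such bounds leave open how much is lost by propagating labels at all. A better algorithm might decode patterns that averaging cannot see, or choose its queries adaptively. For general label distributions these abilities can save almost all of the supervision.

We show that for attractive priors they save at most a constant factor at any fixed accuracy. We compare LPA with every procedure that acquires $R$ bits about the labels, however it acquires them.

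First, we study labeled points. On any set of points, the expected number of leave-one-out mistakes made by copying the nearest label is at most the entropy of the labels (Theorem 1). A robust version of this inequality compares copying with an arbitrary competitor.

Next, we study weak labelers. We build a graph from pairwise disagreement probabilities, on which LPA matches any competitor up to a constant factor in error and a nearly optimal additive term (Theorem 2).

Finally, we remove the constant factor in the error (Theorem 3). The points can be divided in advance into $O_\delta(R)$ clusters whose majority labels predict within $\delta$ of the best $R$-bit description. Thus the cluster assumption of semi-supervised learning is a consequence of attractiveness. None of our constants depends on the number of points, the degrees, the temperature or a spectral gap.

### 1.1 Related Work

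**Label propagation.** Existing bounds use a spectral gap (Belkin et al., 2004), flows between neighborhoods of the labeled set (Pukdee et al., 2023), or the optimum of a regularized objective (Oberman, 2026). Cesa-Bianchi et al. (2013) obtain nearly minimax mistake bounds in terms of the resistance-weighted cut. Balcan and Sharma (2021) learn the graph from past instances. Our benchmark is the best procedure for the prior at hand.

**Inference in attractive models.** The difficulty of computing marginals also motivated randomized mincuts (Blum et al., 2004). With fields of both signs, approximating the partition function is equivalent to #BIS (Goldberg and Jerrum, 2007). Liu and Yin (2026) recently gave an $\exp(\widetilde O(N^{1/3}))$-time algorithm for #BIS. Optimality properties of simple rules are known on trees (Evans et al., 2000) and for locally tree-like block models (Yu and Polyanskiy, 2022). We know of no earlier constant-factor comparison between propagation and optimal inference on general graphs.

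**Techniques.** We use a variational form of the sequential perturbation formula of Hazan and Jaakkola (2012), together with threshold rounding (Lovász, 1983). Our disjoint balls resemble the moats of Goemans and Williamson (1995). We also use greedy center selection (Mettu and Plaxton, 2003) and decorrelation by random pinning (Montanari, 2008; Raghavendra and Tan, 2012). The new step is Lemma 3, which embeds independent bits in a family of posterior samplers without raising their average cost.

## 2 Preliminaries

Let $V$ be a set of $N$ points with random labels $y\in\{0,1\}^V$. Entropy $H$ and mutual information $I$ are in bits unless stated otherwise, and $H_2$ is the binary entropy function.

**Definition 1 (Attractive prior).** The law of $y$ is *attractive* if it is the marginal on $V$ of

$$\pi(y)=\frac{e^{-F(y)}}{Z},\qquad F(y)=\sum_{\{u,v\}\subseteq\bar V}J_{uv}|y_u-y_v|+\sum_{u\in\bar V}b_uy_u,$$

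for some finite $\bar V\supseteq V$, couplings $J_{uv}\ge0$ and fields $b_u\in\mathbb R$.

**Definition 2 (Optimal error at $R$ bits).** A *competitor* is any $\hat y\in\{0,1\}^V$ jointly distributed with $y$. Its errors are $\varepsilon_u=\mathbb P(\hat y_u\ne y_u)$. We set

$$\operatorname{opt}(R)=\min\Big\{\frac1N\sum_{u\in V}\varepsilon_u:\ I(y;\hat y)\le R\Big\}.$$

For example, every algorithm that adaptively queries $R$ labels has error at least $\operatorname{opt}(R)$.

Each point $u$ receives a vector $\lambda_u$ of weak labels from a finite alphabet. Given $y$, these vectors are independent across points, and $\lambda_u$ has a known law $Q_{y_u}$. Labelers may abstain, and their votes at the same point may be dependent. We aggregate the votes into the initial prediction

$$h_u=\frac{Q_1(\lambda_u)}{Q_0(\lambda_u)+Q_1(\lambda_u)}.$$

**Definition 3 (Effective number of labels).** Let

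$$\Delta=\frac12\sum_\lambda\frac{(Q_1(\lambda)-Q_0(\lambda))^2}{Q_1(\lambda)+Q_0(\lambda)}\in(0,1],\qquad n=N\Delta .$$

If each true label is revealed with probability $p$, then $\Delta=p$ and $n$ is the expected number of labeled points. A labeler with coverage $c$ and accuracy $\frac12+\gamma$ has $\Delta=4c\gamma^2$. Weak labels carry at most $2n$ bits (Lemma 2), so $n$ and $R$ are in comparable units.

Given edge weights $W\ge0$ and $\mu>0$, LPA with prior information solves

$$\min_{f\in\mathbb R^V}\ \sum_{\{u,v\}}W_{uv}(f_u-f_v)^2+\mu\sum_u(f_u-h_u)^2 \tag{1}$$

and predicts $\mathbb 1[f_u>1/2]$. This is the objective of Pukdee et al. (2023), with all supervision entering through $h$. We write $\operatorname{err}(W,\mu)$ for its expected fraction of mistakes. The propagation graph $W$ need not be the interaction graph $J$.

## 3 Label Propagation with Labeled Points

### 3.1 Error Bound for Copying the Nearest Label

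**Definition 4 (Disagreement distance).** Let $d(u,v)=\mathbb P(y_u\ne y_v)$. Add two dongle nodes $\mathbf 0,\mathbf 1$ with constant labels. For $u\in S\subseteq V$, let

$$\operatorname{nn}_S(u)=\min\{d(u,v):v\in(S\setminus\{u\})\cup\{\mathbf 0,\mathbf 1\}\}.$$

**Theorem 1.** *For every attractive prior and every $S\subseteq V$,*

$$\sum_{u\in S}\operatorname{nn}_S(u)\le H(y_S). \tag{2}$$

*Moreover, for every competitor,*

$$\sum_{u\in S}\operatorname{nn}_S(u)\le 8\sum_{u\in S}\varepsilon_u+2I(y;\hat y). \tag{3}$$

*Proof.* (Sketch) We sample all the posteriors $\pi(\cdot\mid\hat y)$ from one random seed. Each point then becomes an event, namely the set of values of $\hat y$ for which it receives label 1. We place disjoint balls in this space of events and perturb the sampler in each ball by an independent sign. Attractiveness ensures that the perturbed sampler carries at most $I(y;\hat y)$ bits about the signs. A point far from all others, and predicted well by the competitor, must carry information about its own sign. See Appendix B for the full proof. ∎

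Draw $m<N$ labeled points and one further test point uniformly without replacement. Let $\operatorname{err}^*(m)$ be the Bayes error. Let $\operatorname{err}_{\rm NN}(m)$ be the error of copying the nearest labeled point or dongle.

**Corollary 1.** *For every attractive prior and every $R\ge0$,*

$$\operatorname{err}_{\rm NN}(m)\le 8\operatorname{opt}(R)+\frac{2R}{m+1},\qquad \operatorname{err}_{\rm NN}(m)\le\frac1{m+1}\sum_{j=0}^mH_2(\operatorname{err}^*(j)).$$

*Proof.* For a uniform set $S$ of size $m+1$, symmetry gives $\mathbb E\sum_{u\in S}\operatorname{nn}_S(u)=(m+1)\operatorname{err}_{\rm NN}(m)$. The first bound follows from (3). The second follows from (2), the chain rule along a random ordering of $S$, and Fano's inequality. ∎

### 3.2 Comparison with Existing Bounds

Cover and Hart (1967) compare the nearest neighbor rule with the Bayes rule as the sample size tends to infinity for a fixed distribution. Corollary 1 holds at every sample size, uniformly over attractive priors.

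Inequality (2) resembles Foster's (1949) theorem, which bounds a weighted sum of squared differences in a Gaussian free field by its dimension. Gaussian fields remain pairwise when nodes are integrated out. Here $y_S$ has interactions of all orders, so that argument does not apply.

Positive correlation alone is not enough. Take $R\ge4$ independent fair bits and one point for each triple of bits, labeled by their majority. These labels are positively associated and have entropy at most $R$. All distances are at least $1/4$, so for $S=V$ the left side of (2) is at least $\binom R3/4$.

The term $R/m$ is necessary for every algorithm that receives randomly placed labels. Suppose each label is revealed with probability $\Delta$, where $1/\Delta\ge2$ is an integer. Take $R\le n$ blocks of $1/\Delta$ points. Give each block one independent fair label and fix all other labels to 0. This is a limit of attractive priors, and $\operatorname{opt}(R)=0$. A block receives no label with probability $(1-\Delta)^{1/\Delta}\ge1/4$. Every algorithm therefore has error at least $R/(8n)$.

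## 4 Label Propagation with Weak Labelers

A single weak label is too noisy to copy, so we average over clusters.

**Definition 5 (Cluster graph and impurity).** For a partition $\mathcal B$ of $V$, the graph $W^{\mathcal B}$ joins each pair in a part $B$ with weight $1/|B|$. Let $M(B)$ be the number of points of $B$ that carry its minority label, and let

$$\operatorname{imp}(\mathcal B)=\frac1N\,\mathbb E\sum_{B\in\mathcal B}M(B).$$

### 4.1 A Graph Built from Pairwise Statistics

For an integer $s\le N$, let $\ell(u)$ be the smallest radius for which the closed $d$-ball around $u$ contains at least $s$ points of $V$. Visit the points in increasing order of $\ell$. Make $u$ a center if no earlier center is within distance $2\ell(u)$. Assign each point to a nearest center, and call the resulting partition $\mathcal B_s$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $0<\eta\le1/2$, $s=\min\{N,\lceil70\ln(1/\eta)/\Delta\rceil\}$ and $0<\mu\le\Delta/4$. For every attractive prior and every $R\ge1$,*

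$$\operatorname{err}(W^{\mathcal B_s},\mu)\le C\operatorname{opt}(R)+C\,\frac Rn\ln\frac1\eta+\eta .$$

The proof is in Appendix C. If any procedure reaches error $\eta$ with $R$ bits, then LPA reaches $O(\eta)$ once $n\ge(R/\eta)\ln(1/\eta)$. By Section 3.2, $n=\Omega(R/\eta)$ is necessary in general.

The construction needs only an estimate of $d$. The empirical distances from $O(\log N/\tau^2)$ independent example labelings are all within $\tau$ of $d$ with high probability. Using them adds at most $9\tau$ to the bound. When $b=0$, such examples can be generated from $J$ in polynomial time (Jerrum and Sinclair, 1993; Randall and Wilson, 1999).

We can also compare LPA with Bayesian inference from the same labelers. Let $\operatorname{err}^*_\lambda(j)$ be the Bayes error at a random point given the weak labels of $j$ other random points.

**Corollary 2.** *Suppose the area under the Bayes learning curve satisfies $\frac1N\sum_{j=0}^{N-1}\operatorname{err}^*_\lambda(j)\le\eta$, where $1/n\le\eta\le1/2$. Then LPA as in Theorem 2 has error $O(\eta\ln^2(1/\eta))$.*

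### 4.2 Matching the Optimal Error

A constant factor in error matters when the labels are intrinsically noisy. Our main result removes it.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is $K=\exp(O(\delta^{-4}\ln(1/\delta)))$ with the following property. For every attractive prior and every $R\ge1$, there is a partition $\mathcal B$ with at most $KR$ parts, depending only on the prior, $R$ and $\delta$, such that*

$$\operatorname{imp}(\mathcal B)\le\operatorname{opt}(R)+\delta .$$

*Moreover, for all weak labelers with $n\ge KR$ and all $0<\mu\le\delta\Delta$,*

$$\operatorname{err}(W^{\mathcal B},\mu)\le\operatorname{opt}(R)+3\delta .$$

*Proof.* (Sketch) We give the competitor some additional random labels, after which a much larger random set of labels is nearly conditionally independent. The events in the proof of Theorem 1 are then close to level sets of the posterior means. The sign perturbation shows that a typical level set is close to one belonging to another point. A small dictionary of classifiers therefore contains a nearly optimal classifier for a typical point. We cluster together the points that use the same classifier. See Appendix D for the full proof. ∎

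## 5 More Than Two Classes

For $q$ classes we prove a version of (2) with a logarithmic loss. Let $\operatorname{nn}'_S(u)=\min_{v\in S\setminus\{u\}}d(u,v)$, with the value 1 if $S=\{u\}$.

**Proposition 1.** *Let $y\in\{1,\dots,q\}^{\bar V}$ have probability proportional to $\exp(-\sum J_{uv}\mathbb 1[y_u\ne y_v])$, where $J\ge0$ and $q\ge2$. For every set $S$ of $k\ge2$ points,*

$$\sum_{u\in S}\operatorname{nn}'_S(u)\le4\ln^2(2k)\,\frac{H(y_S)}{\log_2q}.$$

The proof is in Appendix E.

## 6 Discussion

Under an attractive prior, adaptive queries and exact inference save at most a constant factor of supervision over LPA, at any fixed tolerance in the error. This gives a reason to spend effort on the construction of the graph.

The results have several limitations. They concern a graph derived from the prior, and we make no claim about LPA on the interaction graph $J$ itself. The partition in Theorem 3 is shown to exist, but only the partition in Theorem 2 is constructed efficiently. It is open whether $K$ can be polynomial in $1/\delta$, and whether Theorems 2 and 3 hold for more than two classes. Finally, we assume that the noise of the labelers is known and independent across points, which excludes rules that fail on an entire cluster.

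## References

- M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. *NeurIPS*, 2021.
- M. Belkin, I. Matveeva and P. Niyogi. Regularization and semi-supervised learning on large graphs. *COLT*, 2004.
- A. Blum, J. Lafferty, M. Rwebangira and R. Reddy. Semi-supervised learning using randomized mincuts. *ICML*, 2004.
- N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- R. Foster. The average impedance of an electrical network. *Reissner Anniversary Volume*, 1949.
- M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.
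- L. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, 2007.
- G. Grimmett. *The Random-Cluster Model*. Springer, 2006.
- T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.
- J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
- L. Lovász. Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 1983.
- R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- A. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.
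- R. Pukdee, D. Sam, M.-F. Balcan and P. Ravikumar. Label propagation with weak supervision. *ICLR*, 2023.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- D. Randall and D. Wilson. Sampling spin configurations of an Ising system. *SODA*, 1999.
- A. Razborov. On submodular complexity measures. *Boolean Function Complexity*, 1992.
- Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
- X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## A LPA on a Cluster Graph

Put $x_u=2h_u-1\in[-1,1]$ and $\bar Q=(Q_0+Q_1)/2$. Viewing $x$ as a function of the votes, we have $Q_1=(1+x)\bar Q$ and $Q_0=(1-x)\bar Q$. Also $\mathbb E_{\bar Q}x=0$ and $\mathbb E_{\bar Q}x^2=\Delta$. Hence

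$$\mathbb E[x_u\mid y]=\Delta(2y_u-1),\qquad\mathbb E[x_u^2\mid y]\le2\Delta. \tag{4}$$

On a part $B$ of $W^{\mathcal B}$, the smoothness term of (1) equals $\sum_{u\in B}(f_u-\bar f_B)^2$, where a bar denotes the average over $B$. Setting the gradient to zero gives

$$2f_u-1=\frac{\bar x_B+\mu x_u}{1+\mu}. \tag{5}$$

**Lemma 1.** *If $\mathcal B$ has $r$ parts, then*

$$\operatorname{err}(W^{\mathcal B},\mu)\le\operatorname{imp}(\mathcal B)+\mu/\Delta+\sqrt{2r/n}. \tag{6}$$

*If every part has at least $s$ points and $\mu\le\Delta/4$, then*

$$\operatorname{err}(W^{\mathcal B},\mu)\le3\operatorname{imp}(\mathcal B)+e^{-s\Delta/70}. \tag{7}$$

*Proof.* Fix $y$ and a part $B$. Pair each minority point with a distinct majority point, and consider a pair with $y_u=1$ and $y_v=0$. By (5), both predictions can be wrong only if $x_u<x_v$. Swapping $\lambda_u$ and $\lambda_v$ then makes both correct. The swapped outcome is at least as likely, since $(1+x_u)(1-x_v)\le(1+x_v)(1-x_u)$. Each pair thus contributes at most one mistake in expectation, and all pairs contribute at most $M(B)$.

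There remain $\beta|B|=|B|-2M(B)$ majority points. Let $\zeta=|\bar x_B-\mathbb E[\bar x_B\mid y]|/\Delta$. By (4) and (5), none of them is wrong unless $\beta\le\zeta+\mu/\Delta$. They therefore contribute at most $|B|(\zeta+\mu/\Delta)$ mistakes. Since $\mathbb E[\zeta\mid y]\le\sqrt{2/(\Delta|B|)}$, summing over parts and applying Cauchy–Schwarz gives (6).

For (7), if $\beta<1/2$ then $\beta|B|\le2M(B)$. If $\beta\ge1/2$, a mistake on the remaining points requires $\bar x_B$ to deviate by $\Delta/4$ in one specified direction. The centered summands are bounded by 2 and have variance at most $2\Delta$. Bernstein's inequality bounds this probability by $e^{-3|B|\Delta/208}\le e^{-s\Delta/70}$. ∎

**Lemma 2.** *For every prior and every ordering $u_1,\dots,u_N$ of $V$,*

$$I(y;\lambda)\le2\Delta\sum_{j=1}^NH(y_{u_j}\mid\lambda_{u_1},\dots,\lambda_{u_{j-1}})\le2n .$$

*Proof.* Let $i(p)$ be the information between a Bernoulli($p$) label and its votes. Then

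$$-i''(p)\ln2=\sum_\lambda\frac{(Q_1-Q_0)^2}{pQ_1+(1-p)Q_0}\le\frac{2\Delta}{p(1-p)}=-2\Delta H_2''(p)\ln2 .$$

So $2\Delta H_2-i$ is concave and vanishes at 0 and 1, which gives $i\le2\Delta H_2$. Apply this to each term of the chain rule $I(y;\lambda)=\sum_jI(y_{u_j};\lambda_{u_j}\mid\lambda_{u_1},\dots,\lambda_{u_{j-1}})$. ∎

## B The Information Inequality

Let $o$ be any random variable jointly distributed with $y$, with law $P$ and finite support $\Omega$. We add the hidden labels so that they are conditionally independent of $o$ given the labels on $V$. This leaves $I(y;o)$ unchanged. Let $\pi_\omega$ be the law of all labels on $\bar V$ given $o=\omega$.

Fix any ordering of $\bar V$, and let $U=(U_u)$ be independent uniform variables on $(0,1)$. For each $\omega\in\Omega$, define recursively

$$p_u(\omega,U)=\pi_\omega\big(y_u=1\mid y_{<u}=X_{<u}(\omega,U)\big),\qquad X_u(\omega,U)=\mathbb 1[U_u<p_u(\omega,U)].$$

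Then $X(\omega,U)$ has law $\pi_\omega$. In particular, if $\omega\sim P$ is independent of $U$, then $(\omega,X)$ has the law of $(o,y)$. We associate with each node the event

$$A_u=A_u(U)=\{\omega:X_u(\omega,U)=1\},$$

which depends only on $U_{\le u}$. We give the subsets of $\Omega$ the metric $\rho(A,A')=P(A\triangle A')$.

**Definition 6 (Admissible family).** A family $(g_u)_{u\in S}$ of nonnegative functions on subsets of $\Omega$ is *admissible* if:

1. Each $g_u$ is 1-Lipschitz and vanishes at $\emptyset$ and $\Omega$.
2. Whenever $u\ne v$, $g_u(A)>0$ and $g_v(A')>0$, we have $g_u(A)+g_v(A')\le\rho(A,A')$.

Taking $A=A'$ shows that the supports are disjoint. It follows that $\phi_\sigma=\sum_{u\in S}\sigma_ug_u$ is 1-Lipschitz for every $\sigma\in\{\pm1\}^S$. Indeed, condition 2 covers two events in different supports, and condition 1 covers all other pairs.

**Lemma 3 (Sign perturbation).** *Let $(g_u)_{u\in S}$ be admissible. Let $\sigma\in\{\pm1\}^S$ and $\theta\in(0,1)$ be uniform, with $\sigma,\theta,U$ independent. For $u\in\bar V$, put*

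$$z_u=\mathbb 1[\theta<P(A_u)+\phi_\sigma(A_u)].$$

*Then $\sum_{u\in S}I(\sigma_u;z_u\mid\theta)\le I(y;o)$.*

*Proof.* We use nats in this proof.

*Step 1: a cost for samplers.* Call a binary vector $x(U)$ *adapted* if each $x_u$ depends only on $U_{\le u}$. Put $\xi_u=\ln\frac{1-U_u}{U_u}$ and

$$\mathcal K(x)=\ln Z+\mathbb E_U\Big[F(x)-\sum_u\xi_ux_u\Big].$$

The function $\ln\frac{1-t}t$ is decreasing. Its integral over a set of measure $p$ is therefore at most its integral over $(0,p)$, which is the entropy of a Bernoulli($p$) variable. For adapted $x$ this gives

$$\mathbb E[\xi_ux_u]\le H(x_u\mid U_{<u})\le H(x_u\mid x_{<u}).$$

Summing over $u$, we obtain

$$\mathrm{KL}(\operatorname{Law}(x)\,\|\,\pi)=\ln Z+\mathbb EF(x)-H(x)\le\mathcal K(x). \tag{8}$$

For $x=X(\omega,\cdot)$ both inequalities are equalities, because $x_u=\mathbb 1[U_u<p_u]$ and $p_u$ is a function of $x_{<u}$. Hence

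$$\mathbb E_{\omega\sim P}\,\mathcal K(X(\omega,\cdot))=\mathbb E_{\omega\sim P}\,\mathrm{KL}(\pi_\omega\|\pi)=I(y;o). \tag{9}$$

*Step 2: the perturbation does not raise the cost.* Fix $U$ and write $t_u=P(A_u)+\phi_\sigma(A_u)$. Since $\phi_\sigma$ is 1-Lipschitz and vanishes at $\emptyset$ and $\Omega$, we have $t_u\in[0,1]$. Since $\phi_{-\sigma}=-\phi_\sigma$,

$$\mathbb E_{\sigma,\theta}\,z_u=P(A_u)=\mathbb E_\omega X_u .$$

The identity $\frac12(|a+a'|+|a-a'|)=\max(|a|,|a'|)$ gives

$$\begin{aligned}\mathbb E_{\sigma,\theta}|z_u-z_v|&=\mathbb E_\sigma|t_u-t_v|\\&=\mathbb E_\sigma\max\big(|P(A_u)-P(A_v)|,\ |\phi_\sigma(A_u)-\phi_\sigma(A_v)|\big)\\&\le\rho(A_u,A_v)=\mathbb E_\omega|X_u-X_v| .\end{aligned}$$

Thus all linear terms of $\mathcal K$ keep their averages, and the edge terms do not increase because $J\ge0$. Averaging over $U$ and using (9), we get $\mathbb E_{\sigma,\theta}\mathcal K(z)\le I(y;o)$.

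*Step 3: the cost bounds the information.* For fixed $(\sigma,\theta)$ the vector $z$ is adapted. By (8),

$$I(\sigma;z\mid\theta)\le\mathbb E_{\sigma,\theta}\,\mathrm{KL}(\operatorname{Law}(z\mid\sigma,\theta)\,\|\,\pi)\le I(y;o).$$

The signs are independent given $\theta$, so the left side is at least $\sum_{u\in S}I(\sigma_u;z_u\mid\theta)$. ∎

**Proof of Theorem 1.** Take $o=\hat y$. For $u\in S$ define

$$C_u=\{\omega:\omega_u=1\},\qquad r_u=\big(\tfrac12\operatorname{nn}_S(u)-\varepsilon_u\big)_+,\qquad g_u(A)=(r_u-\rho(A,C_u))_+ .$$

If $r_u,r_v>0$ and $u\neq v$, then

$$\rho(C_u,C_v)\ge d(u,v)-\varepsilon_u-\varepsilon_v\ge r_u+r_v.$$

The dongles give $\rho(C_u,\emptyset)\ge r_u$ and $\rho(C_u,\Omega)\ge r_u$ in the same way. By the triangle inequality, the family is admissible.

Fix $u$ and let $D_u=\rho(A_u,C_u)$, so that $\mathbb ED_u=\varepsilon_u$. Consider the events

$$T_u=\{|\theta-P(C_u)|<r_u\},\qquad G_u=\{|\theta-P(C_u)|<r_u-2D_u\}.$$

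We have $\mathbb P(T_u)=2r_u$ and $\mathbb P(T_u\setminus G_u)\le4\varepsilon_u$. On $G_u$, we have $\phi_\sigma(A_u)=\sigma_u(r_u-D_u)$ and $|\theta-P(A_u)|<r_u-D_u$. Therefore $2z_u-1=\sigma_u$ on $G_u$.

In all cases $z_u$ is nondecreasing in $\sigma_u$. Given $(\theta,U)$, the probability that $2z_u-1\ne\sigma_u$ is thus at most $1/2$. Writing $a(\theta)=\mathbb P(2z_u-1\ne\sigma_u\mid\theta)$, we conclude that $\mathbb E[a(\theta)\mathbb 1_{T_u}]\le2\varepsilon_u$.

Fano's inequality and the tangent bound $H_2(a)\le\log_2\frac43+a\log_23$ now give

$$I(\sigma_u;z_u\mid\theta)\ge\mathbb E\big[(1-H_2(a(\theta)))\mathbb 1_{T_u}\big]\ge2r_u\log_2\tfrac32-2\varepsilon_u\log_23. \tag{10}$$

By Lemma 3,

$$\sum_{u\in S}2r_u\le1.71\,I(y;\hat y)+5.42\sum_{u\in S}\varepsilon_u.$$

Since $\operatorname{nn}_S(u)\le2r_u+2\varepsilon_u$, this proves (3).

For (2), let $\hat y$ equal $y$ on $S$ and 0 elsewhere. Then $I(y;\hat y)=H(y_S)$ and $\varepsilon_u=0$ on $S$. The middle expression in (10) equals $2r_u=\operatorname{nn}_S(u)$, and Lemma 3 finishes the proof. ∎

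## C Proof of Theorem 2

If $70\ln(1/\eta)/\Delta>N$, the bound is trivial for $C\ge70$. Otherwise $70\ln(1/\eta)\le s\Delta\le72\ln(1/\eta)$. Fix a competitor attaining $\operatorname{opt}(R)$.

*Removing the dongles.* Among the points of $S$ whose nearest neighbor is $\mathbf 0$, choose one closest to $\mathbf 0$. Every other such point $u$ is within $2\operatorname{nn}_S(u)$ of it. Treating $\mathbf 1$ in the same way and using (3),

$$\sum_{u\in S}\operatorname{nn}'_S(u)\le2\sum_{u\in S}\operatorname{nn}_S(u)+2\le16\sum_{u\in S}\varepsilon_u+6R. \tag{11}$$

*Bounding the radii.* Include each point in $S$ independently with probability $1/s$. Fewer than $s$ points lie at distance strictly less than $\ell(u)$ from $u$. Given $u\in S$, we therefore have $\operatorname{nn}'_S(u)\ge\ell(u)$ with probability at least $(1-1/s)^{s-1}\ge1/e$. Taking expectations in (11) gives

$$\bar\ell:=\frac1N\sum_u\ell(u)\le e\Big(16\operatorname{opt}(R)+\frac{6Rs}N\Big).$$

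*The partition.* Let $c(u)$ be the center assigned to $u$. By construction $d(u,c(u))\le2\ell(u)$. A minority count is at most the number of disagreements with the center, so $\operatorname{imp}(\mathcal B_s)\le2\bar\ell$.

Distinct centers satisfy $d(c,c')>2\max(\ell(c),\ell(c'))$. Every point within $\ell(c)$ of a center $c$ is thus strictly closer to $c$ than to any other center, and every part has at least $s$ points. By (7), the error is at most $6\bar\ell+\eta$. Since $s/N\le72\ln(1/\eta)/n$, the theorem follows.

If the construction uses a pseudometric within $\tau$ of $d$, the parts still have at least $s$ points, and $d(u,c(u))\le2\ell(u)+3\tau$. This adds at most $9\tau$ to the bound. ∎

**Proof of Corollary 2.** The Bayes predictor from all the weak labels has error at most each $\operatorname{err}^*_\lambda(j)$, hence at most $\eta$. Average Lemma 2 over a random ordering, and use Fano's inequality and the concavity of $H_2$. This shows that the predictor uses at most $R=2nH_2(\eta)$ bits. Since $R\ge4n\eta\ge1$, Theorem 2 applies and gives the claim. ∎

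## D Proof of Theorem 3

Fix a competitor $\hat y$ attaining $\operatorname{opt}(R)$. Put

$$\alpha=\delta/5,\qquad T=1+\lceil\alpha^{-4}\rceil,\qquad j_i=\lceil R\rceil T^i\quad(0\le i\le T).$$

We construct a partition with at most $3j_T/\alpha$ parts and impurity at most $\operatorname{opt}(R)+5\alpha$. If $N\le j_T$, singletons suffice, so assume $N>j_T$.

*Step 1: choosing a scale.* Let $u_1,\dots,u_N$ be a uniformly random ordering of $V$, independent of $(y,\hat y)$. For $0\le l<N$, let $a_l$ be the average over orderings of

$$H(y_{u_{l+1}}\mid\hat y,y_{u_1},\dots,y_{u_l}).$$

This sequence is nonincreasing and lies in $[0,1]$. Hence $a_{j_i}-a_{j_{i+1}}\le1/T$ for some $i<T$. Set

$$j=j_i,\qquad k=(T-1)j,\qquad L=\{u_1,\dots,u_j\},\qquad S=\{u_{j+1},\dots,u_{j+k}\}.$$

For each ordering, apply Appendix B with $o=(\hat y,y_L)$, sampling $u_{j+1},\dots,u_{j+k}$ first and in that order. We have $I(y;o)\le R+j\le2j$. Define the posterior means and their level sets by

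$$m_u(\omega)=\pi_\omega(y_u=1),\qquad B_u(t)=\{\omega:m_u(\omega)>t\},\qquad\Gamma_u=\{B_u(t):t\in\mathbb R\}.$$

Each $\Gamma_u$ is a chain containing $\emptyset$ and $\Omega$.

Let $u=u_{l+1}\in S$. The variable $U_u$ is independent of the function $p_u(\cdot,U)$, so $\mathbb E\rho(A_u,B_u(U_u))=\mathbb E|p_u-m_u|$. Averaged over orderings, the information $I(y_u;y_{u_{j+1}},\dots,y_{u_l}\mid o)$ equals $a_j-a_l\le1/T$. Pinsker's and Jensen's inequalities give

$$\mathbb E\,\rho(A_u,B_u(U_u))\le T^{-1/2}, \tag{12}$$

where the expectation includes the ordering.

*Step 2: level sets are shared.* For a fixed ordering and $u\in S$, define

$$g_u(A)=\frac12\Big(\min_{v\in S\setminus\{u\}}\rho(A,\Gamma_v)-\rho(A,\Gamma_u)\Big)_+ .$$

Each $g_u$ is 1-Lipschitz and vanishes at $\emptyset$ and $\Omega$. If $g_u(A)$ and $g_v(A')$ are positive and $u\ne v$, their sum is at most

$$\tfrac12\big(\rho(A,\Gamma_v)-\rho(A',\Gamma_v)\big)+\tfrac12\big(\rho(A',\Gamma_u)-\rho(A,\Gamma_u)\big)\le\rho(A,A').$$

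So the family is admissible.

In Lemma 3, we have $\mathbb E[\sigma_uz_u]=\mathbb E_U\,g_u(A_u)=:\gamma_u$. Thus $2z_u-1=\sigma_u$ with probability $\frac12+\gamma_u$. Since $\theta$ is independent of $\sigma_u$,

$$I(\sigma_u;z_u\mid\theta)\ge I(\sigma_u;z_u)\ge1-H_2(\tfrac12-\gamma_u)\ge2\gamma_u^2 .$$

Lemma 3 gives $\sum_{u\in S}\gamma_u^2\le j$, and hence $\frac1k\sum_{u\in S}\gamma_u\le(T-1)^{-1/2}$.

Because $B_u(t)\in\Gamma_u$, we have $2g_u(B_u(t))=\min_{v\in S\setminus\{u\}}\rho(B_u(t),\Gamma_v)$. Using (12) and the Lipschitz property of $g_u$,

$$\mathbb E\,\frac1k\sum_{u\in S}\int_0^1\min_{v\in S\setminus\{u\}}\rho(B_u(t),\Gamma_v)\,dt\le\frac4{\sqrt{T-1}}\le4\alpha^2. \tag{13}$$

*Step 3: a dictionary.* In (13), view $u$ as a uniform element of $S$. Given $L$ and $S'=S\setminus\{u\}$, it is uniform on $V'=V\setminus(L\cup S')$. We can therefore fix $L$ and $S'$ such that $\Gamma=\bigcup_{v\in S'}\Gamma_v$ satisfies

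$$\frac1{|V'|}\sum_{u\in V'}\int_0^1\rho(B_u(t),\Gamma)\,dt\le4\alpha^2 .$$

For each $u\in V'$, choose $t_u\in[\frac12-\alpha,\frac12+\alpha]$ to minimize $\rho(B_u(t_u),\Gamma)$. These distances have average at most $2\alpha$.

On a chain, $\rho(A,A')=|P(A)-P(A')|$. Each $\Gamma_v$ therefore has an $\alpha$-net of size at most $2/\alpha$. Let $\mathcal D$ be the union of these nets over $v\in S'$. Then $|\mathcal D|\le2k/\alpha$, and we can choose $D(u)\in\mathcal D$ such that $\rho(B_u(t_u),D(u))$ has average at most $3\alpha$ over $V'$.

*Step 4: the partition.* The classifier $\mathbb 1[o\in B_u(t_u)]$ differs from the Bayes classifier of $y_u$ given $o$ only where $|2m_u-1|\le2\alpha$. The Bayes error is at most $\varepsilon_u$, since $o$ contains $\hat y$. Hence

$$\sum_{u\in V'}\mathbb P\big(\mathbb 1[o\in D(u)]\ne y_u\big)\le\sum_{u\in V'}\varepsilon_u+5\alpha|V'| .$$

Group the points of $V'$ by the value of $D(u)$, and make each point of $L\cup S'$ a singleton. The prediction $\mathbb 1[o\in D(u)]$ is constant on each group, so its number of mistakes there is at least the minority count. The resulting partition satisfies $\operatorname{imp}(\mathcal B)\le\operatorname{opt}(R)+5\alpha$. Its number of parts is at most

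$$2k/\alpha+j+k\le3j_T/\alpha\le K_0R,\qquad K_0=6T^T/\alpha .$$

Finally, set $K=2K_0/\delta^2=\exp(O(\delta^{-4}\ln(1/\delta)))$. If $n\ge KR$ and $\mu\le\delta\Delta$, then (6) gives $\operatorname{err}(W^{\mathcal B},\mu)\le\operatorname{opt}(R)+3\delta$. ∎

## E Proof of Proposition 1

The counting argument is in the spirit of Razborov's (1992) bound on submodular complexity measures.

Let $\varphi$ be the random-cluster measure with cluster weight $q$ and edge parameters $1-e^{-J_{uv}}$, wired on $S$. For a labeling $\tau$ of $S$, let $E_\tau$ be the event that no open path in the original graph joins two points of $S$ with different $\tau$-values. The Edwards–Sokal expansion gives

$$\mathbb P(y_S=\tau)=c\,\varphi(E_\tau),$$

where $c\le1$ is the probability of a fixed constant labeling of $S$. The events $E_\tau$ are decreasing. Since $q\ge1$, the FKG inequality states that decreasing events are positively correlated under $\varphi$ (Grimmett, 2006).

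Draw independent copies $\tau^1,\dots,\tau^m$ of $y_S$. Let $\mathcal N$ be the number of classes of points that agree in all $m$ copies. Each of the $q^{\mathcal N}$ labelings $\tau$ that are constant on these classes satisfies $E_\tau\supseteq\bigcap_iE_{\tau^i}$. By FKG, each has probability at least $\prod_i\mathbb P(y_S=\tau^i)$. Their probabilities sum to at most 1. Taking logarithms and expectations gives

$$\mathbb E\mathcal N\le m\mathcal H,\qquad\mathcal H:=H(y_S)/\log_2q\ge1 .$$

For $t\in(0,1]$, take $m=\lceil\ln(2k)/t\rceil\le2\ln(2k)/t$. A point with $\operatorname{nn}'_S(u)\ge t$ is alone in its class with probability at least $1-k(1-t)^m\ge1/2$. There are therefore at most $4\mathcal H\ln(2k)/t$ such points. Integrating this over $t\ge1/k$, and using the bound $k$ for smaller $t$, gives

$$\sum_{u\in S}\operatorname{nn}'_S(u)\le1+4\mathcal H\ln(2k)\ln k\le4\mathcal H\ln^2(2k).\qquad∎$$
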